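# Uncovered Interactions and a Fibonacci Threshold in Parallel Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel sampler draws several coordinates per round independently, following a schedule chosen at random from a fixed library. Near a product law, the retention spectrum of Li, Jin, Wei and Wang shows that smooth kernels recover an interaction only if some schedule covers it, by revealing one of its coordinates after all the others. We determine how far unrestricted kernels can go. Covering every interaction of $d$ coordinates with $M$ schedules of $T$ rounds requires $N=M(T-1)\ge d-1$. Exact sampling requires exponentially less. An explicit library returns every law in a neighborhood of any full-support product law as soon as $d\le F_{N+1}$, where $F$ is the Fibonacci sequence of order $M$. If $d>37F_{N+1}$, then in almost every direction a perturbation of size $\epsilon$ leaves a divergence of order $\epsilon^2$ for all libraries and kernels. Two schedules therefore need $\log d/(2\log\varphi)+O(1)$ rounds, with $\varphi$ the golden ratio, whereas one schedule needs $d$. When $\log d\ll N\ll d$, the optimal calibration loss of exact sampling is of order $\epsilon^{(2+o(1))N/d}$. The neighborhood must shrink exponentially in $d/N$, and we bound its radius from both sides.

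**Keywords:** parallel sampling, masked diffusion models, schedule libraries, mixture models, lower bounds

## 1 Introduction

Masked diffusion models (Austin et al., 2021; Sahoo et al., 2024) save sequential computation by filling in many coordinates at once. The coordinates of one round are drawn independently given the earlier rounds. A single schedule thus imposes conditional independences on its output, and no training can remove them. Choosing the schedule at random from a library changes this. The output becomes a mixture, and a predictor trained on the likelihood of that mixture can use one schedule to repair the errors of another.

Li et al. (2026b) describe this repair near a product law. They call an interaction *covered* if some schedule reveals one of its coordinates strictly after the others. For a perturbation of size $\epsilon$ whose interactions are all covered, they obtain output divergence $O(\epsilon^4)$ with conditional calibration loss $O(\epsilon^2)$. Within that calibration budget, an uncovered interaction is lost. Output likelihood itself imposes no such budget, so their analysis leaves open how small a library can be when the kernels are unrestricted.

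In this paper we show that the answer is governed by Fibonacci numbers. A schedule can correlate the coordinates of one round by coupling them to coordinates that it has already revealed. This creates unwanted dependence, much larger than the intended effect, but another schedule can cancel it (Example 1). Once $n$ coordinates can be repaired in this way, they can serve as a latent variable for a batch of $n$ new ones. The batches then grow geometrically, and a parameter count shows that no library does better by more than a constant factor.

**Contributions.**

1. **A sharp threshold.** The largest dimension in which $M$ schedules of $T$ rounds return every law near a product law lies between $F_{N+1}$ and $37F_{N+1}$, for all $M,T\ge2$ and every alphabet size (Theorem 1). Beyond it, even an error $o(\epsilon^2)$ is impossible in almost every direction.
2. **The calibration exponent.** The size of the smallest tie at the end of an interaction bounds the cost of recovering it. This gives a lower bound for every library, which a second construction matches asymptotically (Theorem 3).
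3. **Finite radius.** We give an explicit radius of exact sampling and an upper bound on the radius of every library (Propositions 4 and 5).
4. **Pairwise targets.** Two schedules attain fourth-order divergence on all pairwise targets in $O(\log\log d)$ rounds. Covering all pairs would take them $\sqrt d$ rounds (Corollary 6).

**Summary of the bounds.** Table 1 lists what each guarantee requires. For $d=1597$, two schedules need $799$ rounds to cover every interaction, and $9$ rounds suffice for exact sampling. For $d=1024$ and two rounds, coverage needs $1023$ schedules, and $11$ suffice for exact sampling.

| Allowed calibration loss | Least $N=M(T-1)$, up to rounding $T$ |
|---|---|
| $O(\epsilon^2)$ | $d-1$ |
| $O(\epsilon^{2/m})$, integer $m\ge2$ | $d/m+O(m+\log d)$ |
| unrestricted | $\log d/\log\varphi_M+O(1)$ |

*Table 1: Exact sampling of every law within a small distance $\epsilon$ of a product law. Here $\varphi_M$ is the growth rate of the Fibonacci numbers of order $M$.*

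**Organization.** Section 2 defines the model and Section 3 gives the threshold. Section 4 treats calibration and radius, and Section 5 treats interactions of bounded order. Section 6 discusses the results. The appendices contain a table of notation and the full proofs.

### 1.1 Related work

The closest work is Li et al. (2026b), whose model and calibration loss we use. Their frontier is optimal among kernels with calibration loss $O(\epsilon^2)$, and our constructions leave that class. Li and Cai (2025), Lavenant and Zanella (2025) and Chen et al. (2026) bound the error of schedules that query the target's conditionals, and Wen et al. (2026) treat deterministic adaptive rules. Li et al. (2026a) construct targets on which a few random schedules beat every deterministic rule, and they ask how small a successful library can be in general. Wu (2026) finds the round complexity after mixing for the balanced slice and related targets. These two separations use exact conditionals on structured targets. We optimize the kernels and ask for zero error on an open set of targets.

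Hayakawa et al. (2025) and Yoo et al. (2026) add latent randomness to the predictor, and Jiang et al. (2025) use scratch tokens, remasking and revision. In our samplers the latent variables are output coordinates, which are never revised and must have the correct joint law.

Catalisano et al. (2011) determine the dimension of mixtures of binary product laws. Montúfar (2013) studies how many product components represent every law. Our Lemma 7 is a local variant of such a representation, with prescribed weights and components near a given product. A library is also a mixture of Bayesian networks (Thiesson et al., 1998); see Alexandr et al. (2024) for dimensions of mixtures on one undirected graph. In that language, Theorem 1 determines, up to an additive constant, the least depth at which a mixture of $M$ Bayesian networks can have full dimension.

The interaction decomposition and the noise operator are standard (O'Donnell, 2014). The deletion argument for Theorem 3(ii) follows the peeling argument for stopping sets (Di et al., 2002). The recurrence for our batch sizes also governs polyphase merging (Knuth, 1998, Section 5.4.2).

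## 2 Parallel sampling with a small library

Let the state space be $\Sigma^d$ with $|\Sigma|=v$. A schedule $s$ lists nonempty batches $B_{s,1},B_{s,2},\dots$ that partition $[d]$. Write $C_{s,t}$ for the union of the batches before round $t$. An *$(M,T)$-library* is a list of $M$ schedules, repetitions allowed, each with at most $T$ rounds, together with positive weights $\pi_s$ of sum one. We put
$$N=M(T-1).$$
Coordinate $j$ is drawn from a kernel $K_j(\cdot\mid x_C,C)$ that is shared by all schedules. The output law is
$$q_{\pi,K}=\sum_s\pi_sq_{s,K},\qquad q_{s,K}(x)=\prod_t\prod_{j\in B_{s,t}}K_j(x_j\mid x_{C_{s,t}},C_{s,t}).\tag{1}$$
The library *returns* $p$ if $q_{\pi,K}=p$ for some $K$. The calibration loss is
$$\mathcal C_p(K)=\sum_s\pi_s\sum_t\sum_{j\in B_{s,t}}\mathbb E_{X\sim p}\,D_{\rm KL}\bigl(p(X_j\mid X_{C_{s,t}})\,\big\|\,K_j(\cdot\mid X_{C_{s,t}},C_{s,t})\bigr).\tag{2}$$

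**Local model.** Let $\mu=\bigotimes_j\mu_j$ be a product law with $\kappa=\min_{j,a}\mu_j(a)>0$. Densities are taken relative to $\mu$, *centered* means of mean zero under $\mu$, and $\|\cdot\|$ is the supremum norm. Put $\Delta(p)=\|p/\mu-1\|$. A library is *locally exact* at $\mu$ if it returns every $p$ with $\Delta(p)$ small enough. A target family with centered score $f$ satisfies
$$p_\epsilon/\mu=1+\epsilon f+O(\epsilon^2)\qquad(\epsilon\downarrow0).\tag{3}$$

**Assumption 1 (Fixed system).** The integers $d,v,M,T$ are at least two. They and $\mu$ stay fixed as $\epsilon\to0$ or $\Delta(p)\to0$.

Every centered function has an orthogonal decomposition $f=\sum_{A\ne\varnothing}f_A$, in which the *interaction* $f_A$ depends only on $x_A$ and is centered in each coordinate of $A$. For a schedule $s$, let $J_s(A)$ be the part of $A$ in the last batch that meets $A$. Define the *tie number*
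$$m_A=\min_s|J_s(A)|.$$
Thus $A$ is covered, or has positive retention, exactly when $m_A=1$.

## 3 The Fibonacci threshold for exact sampling

**Example 1.** Take three spins, the target density $1+\epsilon x_1x_2$ relative to the uniform law, and the schedules $(\{0\},\{1,2\})$ and $(\{1,2\},\{0\})$ with equal weights. The pair $\{1,2\}$ is tied in both. Let $0<\epsilon<1/8$ and $\delta=\sqrt{2\epsilon}$. With uniform first rounds, the two schedules can produce the densities
$$(1+\delta x_0x_1)(1+\delta x_0x_2)\qquad\text{and}\qquad1-\delta x_0(x_1+x_2).$$
Their average is exactly $1+\epsilon x_1x_2$. The calibration loss is $2\epsilon+O(\epsilon^2)$.

The Fibonacci numbers of order $M$ are given by $F_i=0$ for $i\le0$, $F_1=1$ and
$$F_i=F_{i-1}+\dots+F_{i-M}\qquad(i\ge2).$$

**Theorem 1 (Fibonacci threshold).** Under Assumption 1:

(i) *Construction.* If $d\le F_{N+1}$, there are $M$ schedules of at most $T$ rounds that form a locally exact library at every full-support product law, for all positive weights. The kernels are positive and tend to $\mu_j$ as $\Delta(p)\to0$.

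(ii) *Lower bound.* If $d>37F_{N+1}$, the laws returned by all $(M,T)$-libraries together form a null subset of the simplex. For Lebesgue-almost every centered $f$, every family (3) satisfies
$$\inf D_{\rm KL}(p_\epsilon\,\|\,q_{\pi,K})=\Theta(\epsilon^2).$$
The infimum is over all schedules, weights and kernels. It may include kernels that are not shared between schedules.

The generic optimal error therefore drops from order $\epsilon^2$ to zero within a bounded number of rounds.

**Proof sketch.** Split the coordinates into blocks $D_1,\dots,D_N$ and deal the blocks cyclically to the schedules. Each schedule first reveals all the blocks of the other schedules, and then its own blocks in decreasing order (Table 2). We correct the output one block at a time, from $D_N$ down to $D_1$. When $D_i$ is drawn, the lower blocks of the other schedules are visible. We average over them as over a latent variable, and later steps repair their law. This permits $|D_i|$ to equal their total size, which gives the Fibonacci recurrence.

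Conversely, sum the output over all coordinates that are drawn in the last few rounds of some schedule. The kernels of those rounds disappear. The remaining kernels have enough parameters for the remaining marginal only if the masked sets obey nearly the same recurrence. Appendix B contains both proofs.

| Round | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Schedule 1 | even blocks (21) | $D_7$ (8) | $D_5$ (3) | $D_3$ (1) | $D_1$ (1) |
| Schedule 2 | odd blocks (13) | $D_8$ (13) | $D_6$ (5) | $D_4$ (2) | $D_2$ (1) |

*Table 2: The library for $M=2$, $T=5$ and $d=34$. Batch sizes are in parentheses.*

### 3.1 One random bit gives an exponential saving

Let $\varphi_M\in(1,2)$ be the positive root of $x^M=x^{M-1}+\dots+1$. Then $\varphi_2$ is the golden ratio.

**Corollary 2 (Rounds and schedules).** The least number of rounds of a locally exact library with $M\ge2$ schedules is
$$\frac{\log d}{M\log\varphi_M}+O(1),$$
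with an absolute constant. The least number of two-round schedules is $\log_2d+O(1)$.

*Proof.* We have $F_i=2^{i-2}$ for $2\le i\le M+1$, and induction gives $\varphi_M^{i-2}\le F_i\le\varphi_M^{i-1}$ for $i\ge1$. Apply Theorem 1, using $\varphi_M\ge\varphi_2$. For $T=2$, use $F_{N+1}=2^{M-1}$. ∎

For comparison, take the Ising law $p_\epsilon\propto\exp(\epsilon\sum_{i<j}x_ix_j)$. Li et al. (2026b, Appendix C.1) show that the best deterministic $T$-round sampler, with value-adaptive batches and arbitrary kernels, has divergence $\tau\epsilon^2/2+O(\epsilon^3)$. Here $\tau$ is the least number of pairs that share a class in a partition of $[d]$ into $T$ classes, so $\tau\ge1$ whenever $T<d$. Without randomization, local exactness thus takes $d$ rounds. One fair bit reduces this to about $0.72\log_2d$.

## 4 The calibration cost of uncovered interactions

Let $\nu^*$ be the infimum of the $\nu\ge1$ for which some $(M,T)$-library returns every $p$ near $\mu$ with
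$$\mathcal C_p(K)=O\bigl(\Delta(p)^{2/\nu}\bigr).$$
Put $\nu^*=\infty$ if there is no such $\nu$. The bounds below hold for every $\mu$.

**Theorem 3 (Sharp calibration exponent).** Under Assumption 1:

(i) *Ties.* Fix a library, a family (3) and a set $A$ with $m_A\ge2$. If $\mathcal C_{p_\epsilon}(K^\epsilon)=o(\epsilon^{2/m_A})$, then the interaction of $q_{\pi,K^\epsilon}/\mu-1$ on $A$ is $o(\epsilon)$.

(ii) *Lower bound.* Every $(M,T)$-library has a set $A$ with $m_A\ge\lceil d/(N+1)\rceil$, and
$$\nu^*\ge\left\lceil\frac d{N+1}\right\rceil.$$
Some $(M,T)$-library covers every interaction if and only if $N\ge d-1$, and this holds if and only if $\nu^*=1$.

(iii) *Sharpness.* Let $d\to\infty$ with $N/\log d\to\infty$. If $N/d\to0$, then $\nu^*=(1+o(1))d/N$. If $d/N$ tends to a noninteger $a>1$, then $\nu^*=\lceil a\rceil$ for all large $d$.

**Proof sketch.** A tie of $m$ coordinates transmits only a product of $m$ kernel perturbations. Their size must therefore be of order at least $\epsilon^{1/m}$, and the calibration loss is quadratic in that size. Repeatedly deleting small ties from $[d]$ leaves a set whose ties are all large. The matching upper bound is Proposition 4 below. Appendix D has the details.

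### 4.1 An explicit radius and its limit

In the Fibonacci library, each block takes a root of the disturbance left by the previous blocks, so the exponents multiply. A second construction makes them add, over a geometric sequence of block sizes.

**Proposition 4 (Exact sampling at finite radius).** Let $m,n\ge2$ be integers, $h=\lceil\log_vd\rceil$ and $L=\lceil\log_nm\rceil$. Suppose that $d\le m(N-2h-2nL)$, and put
$$\nu=1+\sum_{\ell\ge0}\left\lfloor\frac{m-1}{n^\ell}\right\rfloor\le m+\frac{m-1}{n-1},\qquad\Lambda=576M^2d^3\kappa^{-h-4}.$$
Some $(M,T)$-library with equal weights returns every $p$ with $\Delta(p)\le\Lambda^{-\nu}$, using positive kernels that satisfy
$$\mathcal C_p(K)\le\Lambda^2\Delta(p)^{2/\nu}.$$

Appendix C gives the construction. Taking $n=m$ gives $\nu=m$, which together with Theorem 3(ii) yields the middle row of Table 1.

The radius is exponentially small in the block size, and this cannot be avoided. For the uniform law on $\{-1,1\}^d$, let $\rho^*$ be the supremum of the $\rho\le1$ such that some $(M,T)$-library returns every $p$ with $\Delta(p)\le\rho$.

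**Proposition 5 (Best possible radius).** If $12\lceil\log_2d\rceil\le N\le d$, then
$$d^{-45d/N}\le\rho^*\le2M\,2^{-d/(N+1)}.$$
The upper bound holds for every $N$.

Once $d/N$ exceeds a constant multiple of $\log M$, this determines $\log(1/\rho^*)$ within a factor $O(\log d)$. Appendix D contains the proof.

## 5 Interactions of bounded order

Say that a law has *order $k$* if its density has no interaction on more than $k$ coordinates. For such laws, $O(k\log d)$ latent coordinates can serve all the others.

**Corollary 6 (Bounded order).** Let $k\ge2$ and $h_k=\lceil k(1+\log_vd)\rceil$.

(i) If $F_{N-1}\ge h_k$, some $(M,T)$-library returns every law of order $k$ near $\mu$.

(ii) If $N>2h_k$, some $(M,T)$-library returns every law of order $k$ with $\Delta(p)\le(Md)^{-c}$, and does so with $\mathcal C_p(K)=O(\Delta(p)^{2/k})$. Here $c$ depends only on $k$ and $\kappa$. If $(k-1)T^M<d$, no library achieves an exponent larger than $2/k$.

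Appendix E proves the corollary. Suppose that the score in (3) has interactions of order at most $k$. Returning $\mu(1+\epsilon f)$ then gives divergence $O(\epsilon^4)$, by the chi-square bound on KL.

For pairwise scores and two schedules, part (i) needs only $O(\log\log d)$ rounds. Coverage requires distinct coordinates to have distinct pairs of reveal times, so it needs $T^2\ge d$. On $65{,}536$ spins, six rounds suffice for fourth-order error, while coverage needs $256$. By part (ii), $O(\log d)$ rounds suffice at a polynomially small radius, with calibration loss of the optimal order $\epsilon$.

## 6 Discussion

**What the threshold explains.** Retention describes the derivative of the sampling map at the reference kernels. For a small library this derivative is not surjective, and the image of the map can be much larger than the derivative indicates. The derivative can be surjective only from $N=d-1$ on, while the image can contain a neighborhood of $\mu$ already at $N=\log d/\log\varphi_M+O(1)$.

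**Consequences for training.** Consider the objective $D_{\rm KL}(p_\epsilon\|q_{\pi,K})+\lambda\mathcal C_{p_\epsilon}(K)$ with $\lambda>0$ fixed. The reference kernels have value $O(\epsilon^2)$, so a minimizer has calibration loss $O(\epsilon^2)$ and loses every uncovered interaction. At $\lambda=0$, a locally exact library has zero error. The limits $\lambda\to0$ and $\epsilon\to0$ therefore do not commute.

**Limitations and open problems.** These are results on representation. The kernels are tables that may have exponential size, and we make no claim that gradient training finds them. Proposition 5 shows that exactness for all nearby targets is confined to very weak dependence when $N\ll d$. The lower bounds concern schedules that do not depend on the sampled values. We have not found the best constant in Theorem 1, closed the logarithmic gap in Proposition 5, or proved a lower bound that matches Corollary 6(i).

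## Appendix A. Notation

| Symbol | Meaning | Defined in |
|---|---|---|
| $M,T,N$ | number of schedules, round budget, $M(T-1)$ | Section 2 |
| $\mu,\kappa,\Delta(p)$ | reference law, its least marginal mass, distance from it | Section 2 |
| $J_s(A),m_A$ | last tie of $A$ in schedule $s$, tie number | Section 2 |
| $F_i,\varphi_M$ | Fibonacci numbers of order $M$, their growth rate | Section 3 |
| $\nu^*,\rho^*$ | optimal calibration exponent and radius | Section 4 |
| $D_i,Y_i,Z_i$ | a block, the higher blocks, the visible lower blocks | Appendix B.2 |
| $P,Q_i,E_i$ | target density, partial output density, averaging operator | Appendix B.2 |

## Appendix B. Proof of Theorem 1

### B.1 Mixtures with prescribed weights

For $a\in\Sigma$, put $e_j^a(x_j)=\mathbf 1\{x_j=a\}/\mu_j(a)-1$. This function is centered and has norm at most $1/\kappa$. For $0<\delta\le1$ and any function $\phi$ of one coordinate,
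$$\sum_a\mu_j(a)\phi(a)(1+\delta e_j^a)=\delta\phi+(1-\delta)\mathbb E_{\mu_j}\phi.$$
This is the noise operator. Its inverse $\phi\mapsto\delta^{-1}\phi-(\delta^{-1}-1)\mathbb E_{\mu_j}\phi$ preserves means and has norm at most $2/\delta$. Let $V_J$ apply this inverse in each coordinate of $J$. Then every function $r$ satisfies
$$r(x)=\sum_{u\in\Sigma^J}\mu_J(u)\,(V_Jr)(u,x_{J^c})\prod_{j\in J}\bigl(1+\delta e_j^{u_j}(x_j)\bigr),\qquad\|V_Jr\|\le(2/\delta)^{|J|}\|r\|.\tag{4}$$

**Lemma 7 (Local mixture representation).** Let $r$ be a centered function of $m\ge1$ coordinates with $\|r\|\le1$. Let $(\omega_z)$ be a finite family of at least $1+v+\dots+v^{m-1}$ positive weights. There are centered functions $g_{j,z}(x_j)$ such that
$$\sum_z\omega_z\Bigl(\prod_{j=1}^m(1+g_{j,z})-1\Bigr)=r,\qquad\|g_{j,z}\|\le\frac{2^m+\kappa^{-1}\sum_{z'}\omega_{z'}}{\min_{z'}\omega_{z'}}\,\|r\|^{1/m}.$$

*Proof.* Assume $r\ne0$ and take $\delta=\|r\|^{1/m}$. Assign a distinct index $z$ to each word $u$ over $\Sigma$ of length $0,\dots,m-1$, and write $\omega_u$ for its weight. Set $g_{j,z}=0$ for the unused indices. Put $\Pi_u=\prod_{j\le|u|}(1+\delta e_j^{u_j})$. The product assigned to $u$ will be $\Pi_u(1+\gamma_u)$, where $\gamma_u$ is a centered function of $x_{|u|+1}$.

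Write $r=\sum_{j=1}^mr_j$, where $r_j=\mathbb E_\mu[r\mid x_{\le j}]-\mathbb E_\mu[r\mid x_{<j}]$. For $|u|=j-1$, put
$$\zeta_u(x_j)=\mu_{[j-1]}(u)\,(V_{[j-1]}r_j)(u,x_j).$$
This function is centered, and (4) gives
$$r=\sum_u\Pi_u\zeta_u,\qquad\|\zeta_u\|\le2(2/\delta)^{m-1}\|r\|=2^m\delta.$$
Let $\Omega_{ua}$ be the total weight of the assigned words that begin with $ua$. Telescoping each $\Pi_u-1$ along the prefixes of $u$ gives
$$\sum_u\omega_u(\Pi_u-1)=\sum_u\Pi_u\,\delta\sum_a\Omega_{ua}e^a_{|u|+1}.$$
The required identity therefore holds with
$$\gamma_u=\omega_u^{-1}\Bigl(\zeta_u-\delta\sum_a\Omega_{ua}e^a_{|u|+1}\Bigr).$$
Both $\gamma_u$ and the functions $\delta e_j^a$ obey the stated bound. ∎

### B.2 The construction

**Block libraries.** Choose $N$ capacities with sum at least $d$, the first two equal to one. Fill blocks $D_1,D_2,\dots,D_N$ to capacity, in this order, until the coordinates run out. Schedule $s\in[M]$ *owns* $D_i$ if $i\equiv s\pmod M$. It first reveals all the blocks that it does not own. It then reveals its nonempty blocks one per round, in decreasing order of index. This takes at most $T$ rounds.

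When its owner draws $D_i$, the revealed coordinates are $Y_i\cup Z_i$, where
$$Y_i=\bigcup_{l>i}D_l,\qquad Z_i=\bigcup_{l<i,\ l\not\equiv i}D_l.$$
This context is nonempty, because $D_1$ and $D_2$ are nonempty and have different owners. For $j\in D_i$, use the kernel $\mu_j$ at the empty context and $\mu_j(1+g_j)$ at the context $Y_i\cup Z_i$. The *field* $g_j$ depends on $x_j$ and the context, and is centered in $x_j$. Coordinate $j$ is drawn at no other context, so these kernels are shared.

Put $P=p/\mu$ and
$$\psi_i=\prod_{j\in D_i}(1+g_j),\qquad w_i=\prod_{l>i,\ l\equiv i}\psi_l,\qquad Q_i=\sum_s\pi_s\prod_{l>i,\ l\equiv s}\psi_l.$$
Then $Q_N=1$ and $Q_0=q_{\pi,K}/\mu$. The function $w_i$ depends only on $Y_i\cup Z_i$. If $s$ owns $D_i$, then
$$Q_{i-1}=Q_i+\pi_sw_i(\psi_i-1).\tag{5}$$
Let $E_i$ average over $D_1\cup\dots\cup D_i$ under $\mu$.

**Capacities.** Give $D_i$ capacity $F_i-F_{i-M}$. The capacities of the blocks $l\le i$ with $l\equiv i$ sum to $F_i$. The total capacity is therefore $F_N+\dots+F_{N-M+1}=F_{N+1}\ge d$. If $i\ge2$ and $D_i$ is nonempty, all lower blocks are full, so
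$$|Z_i|=F_{i-1}+\dots+F_{i-M+1}=F_i-F_{i-M}\ge|D_i|.$$
Also $|D_1|=1$. Hence, for every nonempty block, $x_{Z_i}$ takes at least $1+v+\dots+v^{|D_i|-1}$ values.

**Downward induction.** We choose $\psi_N,\psi_{N-1},\dots,\psi_1$ so that
$$E_iQ_i=E_iP\tag{6}$$
for every $i$, with all fields tending to zero as $\Delta(p)\to0$. For $i=N$, both sides equal one. Empty blocks need no action.

Suppose that (6) holds for $i$ and that $D_i$ is nonempty. Put $r=E_{i-1}(P-Q_i)$. This is a function of $x_{D_i}$ and $y=x_{Y_i}$. By (6), it is centered in $x_{D_i}$ for every $y$. By (5), condition (6) for $i-1$ is equivalent to
$$\sum_{z\in\Sigma^{Z_i}}\pi_s\mu_{Z_i}(z)w_i(y,z)\bigl(\psi_i(x_{D_i},y,z)-1\bigr)=r(x_{D_i},y).\tag{7}$$
As $\Delta(p)\to0$, the induction hypothesis gives $r\to0$ and $w_i\to1$. The weights in (7) thus stay bounded above and away from zero. For each $y$, Lemma 7 solves (7) with fields of size $O(\|r\|^{1/|D_i|})$.

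After $N$ steps, $Q_0=P$. For small $\Delta(p)$, all fields have norm below one, so the kernels are positive. This proves (i). ∎

### B.3 The lower bound

Fix the schedules. Regard the weights, and separate kernels for every round of every schedule, as variables. Call the schedules *degenerate* if some polynomial vanishes on all their outputs but not on the whole affine space $\{p:\sum_xp(x)=1\}$. We first show that nondegenerate schedules satisfy $d\le37F_{N+1}$.

**Counting parameters.** The *masked set* of round $t$ of schedule $s$ is $[d]\setminus C_{s,t}$. List the rounds of all schedules so that their masked sets $U_1,\dots,U_{N'+M}$ have nondecreasing sizes $n_l$. The last $M$ entries are the first rounds, with $n_l=d$, and $N'\le N$. Put $n_l=0$ for $l\le0$.

Fix $1\le i\le N'+1$ and let $W=U_1\cup\dots\cup U_{i-1}$. The masked sets of one schedule are nested. Hence $W$ is a union of at most $M$ of these sets, and
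$$|W|\le S_i:=n_{i-1}+\dots+n_{i-M}.$$
In each schedule, the rounds with index below $i$ form a final segment and draw only coordinates of $W$. Their kernels sum to one when we take the marginal outside $W$. That marginal is therefore a polynomial in the weights and in the kernels of the rounds $l\ge i$.

Round $l$ has at most $n_l(v-1)v^{d-n_l}\le n_lv^{d-n_l+1}-1$ free parameters. At least $M$ rounds have $l\ge i$, and the weights add $M-1$ parameters. The total is at most $\sum_{l\ge i}n_lv^{d-n_l+1}-1$.

The marginal has $v^{d-|W|}-1$ free probabilities. If these outnumbered the parameters, they would be algebraically dependent. Since marginalization is surjective, the schedules would then be degenerate. Therefore
$$\sum_{l\ge i}n_lv^{|W|+1-n_l}\ge1.$$
Some $l\ge i$ contributes at least $2^{-(l-i+1)}$ to this sum. Taking logarithms and using $v\ge2$ gives
$$n_l\le a+\log_2n_l,\qquad a=S_i+2+(l-i).$$
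Since $a\ge2$, and $\log_2n\le n/2$ for $n\ge4$, we have $n_l\le2a$. Substitute this into the logarithm and use $\log_2a\le\log_2(S_i+2)+(l-i)$. We conclude that for every $i\le N'+1$ there is an $l\ge i$ with
$$n_l\le S_i+3+\log_2(S_i+2)+2(l-i).\tag{8}$$

**Comparison with a recurrence.** Put $\beta_j=0$ for $j\le0$. For $j\ge1$, define
$$\sigma_j=\beta_{j-1}+\dots+\beta_{j-M},\qquad\alpha_j=3+\log_2(\sigma_j+2),\qquad\beta_j=\sigma_j+\alpha_j.$$
Then $\beta_{j+1}\ge\beta_j+4$ for $j\ge0$. Call an index $l$ *good* if
$$\sum_{j=b}^ln_j\le\sum_{j=b}^l\beta_j\qquad\text{for every integer }b\le l.$$
Zero is good. Let $i-1$ be the largest good index in $\{0,\dots,N'\}$, and take $l$ from (8). Goodness gives $S_i\le\sigma_i$, so
$$n_l\le\beta_i+2(l-i).$$
For $i\le b\le l$, the average of $\beta_b,\dots,\beta_l$ is at least $\beta_i+2(l-i)$, while $n_b,\dots,n_l$ are at most $n_l$. The defining inequality for $l$ thus holds for these $b$. For $b<i$, add the inequality for $i-1$. Hence $l$ is good, and maximality forces $l>N'$. It follows that
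$$d=n_l\le\beta_{N'+1}+2(l-N'-1)\le\beta_{N+1}+2(M-1).\tag{9}$$

**Solving the recurrence.** We have $\sigma_1=0$ and $\sigma_{j+1}\le2\sigma_j+\alpha_j$. Since $1+\log_2x\le x$ for $x\ge2$, this gives $\sigma_{j+1}+2\le3(\sigma_j+2)$. Hence $\alpha_j\le2j+2$.

For $j\ge2$, the Fibonacci recurrence gives $F_j\le2F_{j-1}$, and so $F_{j+1}\ge F_j+F_{j-1}\ge\frac32F_j$. Also $F_2=F_1$. By linearity of the recurrence,
$$\beta_j=\sum_{l=1}^j\alpha_lF_{j-l+1}\le F_j\sum_{l\ge1}(2l+2)(2/3)^{l-2}=36F_j.$$
Finally, $2(M-1)\le2^{M-1}=F_{M+1}\le F_{N+1}$. Thus (9) yields $d\le37F_{N+1}$.

**The error in almost every direction.** If $d>37F_{N+1}$, each of the finitely many lists of schedules is degenerate. The product $\Phi$ of their polynomials is nonzero and vanishes on all outputs. The outputs therefore form a null set.

Let $\Phi_0$, of degree $k_0$, be the lowest nonzero homogeneous part of the polynomial $f\mapsto\Phi(\mu(1+f))$ on centered functions. Suppose that outputs $q_\epsilon$ have divergence $o(\epsilon^2)$ from $p_\epsilon$ along a sequence $\epsilon\to0$. Pinsker's inequality gives $q_\epsilon/\mu=1+\epsilon(f+o(1))$. Therefore
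$$0=\epsilon^{-k_0}\Phi(q_\epsilon)\longrightarrow\Phi_0(f).$$
Outside the null set $\{\Phi_0=0\}$, the optimal divergence is thus $\Omega(\epsilon^2)$. The output $\mu$ attains $O(\epsilon^2)$. This proves (ii). ∎

## Appendix C. Proof of Proposition 4

We use the notation of Appendix B.2, with $\pi_s=1/M$. Blocks of size one can repair a small disturbance at a cost that is linear in its size.

**Lemma 8 (Repair by singletons).** Suppose that $|D_i|\le1$ for $i\le b$. Let the fields of the blocks $i>b$ have norm at most $\eta$ and satisfy $E_bQ_b=E_bP$. Suppose also that $\Delta(p)\le\eta\le1/(16Md^2)$. Then the remaining fields can be chosen so that the kernels are positive, $q_{\pi,K}=p$, and $\mathcal C_p(K)\le(16Md^2\eta)^2$.

*Proof.* Each component density in $Q_b$ is within $(1+\eta)^d-1\le2d\eta$ of one. Hence $\|P-Q_b\|\le3d\eta$. For $i\le b$, put $r_i=(E_{i-1}-E_i)(P-Q_b)$, so that $\|r_i\|\le6d\eta$.

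In decreasing order of $i$, give the coordinate $j\in D_i$ the field $g_j=Mr_i/w_i$. It is centered in $x_j$ and otherwise depends only on $Y_i\cup Z_i$. This step adds $Mr_i$ to the density of the owner. Throughout the process we therefore have
$$w_i\ge1-2d\eta-6Md^2\eta\ge\tfrac12,\qquad\|g_j\|\le12Md\eta\le\tfrac12.$$
By (5), $Q_0=Q_b+\sum_{i\le b}r_i=P$.

Each scalar conditional of $p$ has density within $2\eta/(1-\eta)\le3\eta$ of one. Bounding each KL term in (2) by the chi-square divergence gives
$$\mathcal C_p(K)\le2d(3\eta+12Md\eta)^2\le338M^2d^3\eta^2\le(16Md^2\eta)^2.\qquad∎$$

**The library.** Put $m_\ell=\lceil m/n^\ell\rceil$. Then $m_L=1$ and $\nu=1+\sum_{\ell<L}(m_\ell-1)>L$. In increasing order of index, take:

- $2h$ blocks of capacity one, called *selectors*;
- for $\ell=L,L-1,\dots,1$, a *level* $\ell$ consisting of $2n$ blocks of capacity $m_\ell$;
- a level $0$ consisting of the remaining blocks, each of capacity $m$.

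The hypothesis ensures enough total capacity. A schedule owns at most half of any even number of consecutive blocks. A nonempty block $D_i$ in level $\ell<L$ therefore sees at least $nm_{\ell+1}\ge m_\ell$ coordinates of level $\ell+1$. Choose a set $Z_i'$ of $|D_i|$ of them and match it with $D_i$. Write $z_j$ for the value of the coordinate matched to $j$. Different blocks may use the same coordinates.

Each schedule $s$ that owns such a block also sees $h$ selectors that it does not own. Since $v^h\ge d$, we can assign a distinct word $\tau_j$ on these selectors to every coordinate $j$ that $s$ owns in levels $0,\dots,L-1$. Let $\omega_j\ge\kappa^h$ be the $\mu$-probability of $\tau_j$.

Assume $\epsilon=\Delta(p)>0$, and set
$$\delta=18Md\kappa^{-3}\epsilon^{1/\nu},\qquad\Gamma=\frac2{\kappa\delta},\qquad\eta=2\kappa^{-h-1}\delta=\frac{\Lambda\epsilon^{1/\nu}}{16Md^2}.$$
Then $\epsilon\le\eta\le1/(16Md^2)$ and $d\delta/\kappa\le1$.

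**Signed multiples of a product.** Consider a block $D_i$ in a level $\ell<L$, and a real function $\lambda_i(y,z)$ of $Y_i\cup Z_i'$. For $j\in D_i$, put
$$a_j=\delta e_j^{z_j}(x_j),\qquad\Pi_j=\prod_{l\in D_i,\ l<j}(1+a_l),\qquad\theta_j=\omega_j^{-1}\Bigl(\lambda_i-\sum_{l\in D_i,\ l>j}\omega_l\Bigr).$$
If the owner's selectors spell $\tau_j$ with $j\in D_i$, let $\psi_i=\Pi_j(1+\theta_ja_j)$. Otherwise let $\psi_i=1$. In both cases $\psi_i$ has the required product form.

Since $\Pi_j-1=\sum_{l\in D_i,\,l<j}a_l\Pi_l$, averaging over the selectors gives
$$G_i:=E_{2h}(\psi_i-1)=\sum_{j\in D_i}\lambda_ia_j\Pi_j=\lambda_i\Bigl(\prod_{j\in D_i}(1+a_j)-1\Bigr).\tag{10}$$
If $\|\lambda_i\|\le1$, all these fields have norm at most $\eta$.

At each state, at most one of these factors differs from one in any given schedule. Their effects therefore add. With $b=2h+2n$, the number of blocks in the selectors and level $L$,
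$$E_{2h}Q_b=1+\frac1M\sum_{i>b}G_i.\tag{11}$$

**Correcting one level at a time.** Start with $R_0=E_{2h}(P-1)$, which satisfies $E_NR_0=0$. Let level $\ell<L$ consist of the indices $i_-<i\le i_+$, and suppose that $E_{i_+}R_\ell=0$. For its nonempty blocks, put
$$r_i=(E_{i-1}-E_i)R_\ell,\qquad\lambda_i(y,z)=M\,\frac{\mu_{D_i}(z)}{\mu_{Z_i'}(z)}\,(V_{D_i}r_i)(z,y).$$
For empty blocks put $r_i=G_i=0$. The function $r_i$ is centered in $x_{D_i}$, and $V_{D_i}$ preserves means. By (4) and (10), the average of $G_i/M$ over $z$ is therefore $r_i$. All other arguments of $G_i$ lie in blocks of index at least $i$, so $E_{i_-}G_i=Mr_i$. Define
$$R_{\ell+1}=R_\ell-\frac1M\sum_{i_-<i\le i_+}G_i.$$
Telescoping gives $E_{i_-}R_{\ell+1}=E_{i_+}R_\ell=0$, as the next level requires. At the end $E_bR_L=0$, which by (11) says that $E_bQ_b=E_bP$.

**Size of the fields.** In level $\ell$, the norm bound in (4) gives $\|\lambda_i\|\le2M\Gamma^{m_\ell}\|R_\ell\|$. The bracket in (10) has norm at most $2|D_i|\delta/\kappa$. Summing over the level,
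$$\|R_{\ell+1}\|\le\bigl(1+8d\kappa^{-2}\Gamma^{m_\ell-1}\bigr)\|R_\ell\|\le9d\kappa^{-2}\Gamma^{m_\ell-1}\|R_\ell\|.$$
Since $\|R_0\|\le\epsilon$ and $L<\nu$, every block satisfies
$$\|\lambda_i\|\le2M(9d\kappa^{-2})^{L-1}\Gamma^\nu\epsilon\le(9Md\kappa^{-2}\Gamma)^\nu\epsilon=1.$$
Lemma 8 now returns $p$ exactly, with $\mathcal C_p(K)\le(16Md^2\eta)^2=\Lambda^2\epsilon^{2/\nu}$. ∎

## Appendix D. Calibration and radius bounds

### D.1 Proof of Theorem 3

**Ties.** The interactions on $A$ are spanned by the products $\chi=\prod_{j\in A}\phi_j(x_j)$, with each $\phi_j$ centered and of norm at most one. For small $\epsilon$, every visited context and assignment has weight bounded below in (2). The conditionals of $p_\epsilon$ are within $O(\epsilon)$ of $\mu_j$. Pinsker's inequality therefore gives
$$\xi:=\max\sum_a|K_j^\epsilon(a\mid x_C,C)-\mu_j(a)|=O\Bigl(\sqrt{\mathcal C_{p_\epsilon}(K^\epsilon)}+\epsilon\Bigr)=o(\epsilon^{1/m_A}),$$
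where the maximum is over visited contexts and assignments.

In schedule $s$, condition on the history before the last batch that meets $A$. The coordinates of $J_s(A)$ are then independent, and the other coordinates of $A$ are fixed. Once $\xi\le1$, this gives
$$|\mathbb E_{q_{s,K^\epsilon}}\chi|\le\xi^{|J_s(A)|}\le\xi^{m_A}=o(\epsilon).$$
Averaging over $s$ proves (i).

**Lower bound.** Let $m=\lceil d/(N+1)\rceil$, so that $d\ge N(m-1)+m$. Start with $A=[d]$. Whenever some $J_s(A)$ has fewer than $m$ elements and lies in a batch other than the first, delete it from $A$.

Each of the at most $N$ such batches is used at most once, so at least $m$ coordinates remain. When the process stops, each $J_s(A)$ either has at least $m$ elements or lies in a first batch. In the latter case it equals $A$. Thus $m_A\ge m$.

If $m\ge2$, apply (i) to $\mu(1+\epsilon\chi)$, with $\chi$ a nonzero interaction on $A$. These targets cannot be returned with calibration loss $o(\epsilon^{2/m})$, so $\nu^*\ge m$. In particular, if $N<d-1$, then no library covers every interaction and $\nu^*\ge2$.

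Suppose that $N\ge d-1$. Deal the singletons $\{1\},\dots,\{d-1\}$ cyclically to the schedules. Let each schedule reveal all other coordinates first, and then its own in decreasing order. Every $A$ with $|A|\ge2$ is covered by the owner of $\min A$, and singletons are always covered.

By Li et al. (2026b, Theorem 1(i)), the derivative of $K\mapsto q_{\pi,K}/\mu$ at the reference kernels has as its range the sum of the covered interaction spaces. Here it is therefore surjective. The implicit function theorem gives kernels within $O(\Delta(p))$ of the reference that return $p$. Their calibration loss is $O(\Delta(p)^2)$, so $\nu^*=1$. This proves (ii).

**Sharpness.** Put $H=\lceil\log_2d\rceil$ and
$$n=\bigl\lfloor\sqrt{N/H}\bigr\rfloor,\qquad N_0=N-2(n+1)H,\qquad m=\lceil d/N_0\rceil.$$
Then $n\to\infty$ and $N_0=(1-o(1))N$. In both cases of (iii), $2\le m\le d$ for large $d$. Hence $h,L\le H$ and Proposition 4 applies.

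If $d/N\to\infty$, it gives $\nu^*\le mn/(n-1)=(1+o(1))d/N$. If $d/N\to a$, then eventually $n\ge m=\lceil a\rceil$, and it gives $\nu^*\le\lceil a\rceil$. Part (ii) supplies both matching lower bounds. ∎

### D.2 Proof of Proposition 5

For the lower bound, apply Proposition 4 with $n=2$ and $m=\lceil2d/N\rceil$. Here $2\le m\le d$ and $2h+4L\le6h\le N/2$, so its hypothesis holds. We have $\nu\le2m-1\le5d/N$. The assumptions also give $M\le d$ and $d\ge48$, so $\Lambda\le18432\,d^6\le d^9$.

For the upper bound, take $A$ with $m_A\ge d/(N+1)$ and put $\chi=\prod_{j\in A}x_j$. Suppose that the library returns $p=\mu(1+\epsilon\chi)$, where $0<\epsilon\le1$.

Fix a schedule $s$. Let $J=J_s(A)$, and let $C$ be the context at which $J$ is drawn. The marginal of $q_{s,K}$ on $C\cup J$ has density
$$w(x_C)\prod_{j\in J}\bigl(1+a_j(x_C)x_j\bigr),\qquad|a_j|\le1.$$
We have $\pi_sq_{s,K}\le p\le2\mu$. Choosing each $x_j$ with the sign of $a_j$ gives $\pi_sw\prod_{j\in J}(1+|a_j|)\le2$. Since $|a_j|\le(1+|a_j|)/2$,
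$$\pi_s|\mathbb E_{q_{s,K}}\chi|\le\mathbb E_\mu\Bigl[\pi_sw\prod_{j\in J}|a_j|\Bigr]\le2\cdot2^{-m_A}.$$
Summing over $s$ gives $\epsilon\le2M\,2^{-m_A}$. ∎

## Appendix E. Proof of Corollary 6

**The highest block.** Suppose that the highest nonempty block $D_i$ of a block library has $|Z_i|\ge h_k$. In (7), we then have $w_i=1$ and no variable $y$. If $p$ has order $k$, the right side is a sum of at most $d^k$ interactions, each on at most $k$ coordinates. Each has norm at most $2^k\Delta(p)$, since it is a signed sum of at most $2^k$ conditional expectations of $P-1$.

Let the fields depend on just $h_k$ coordinates of $Z_i$. These take $v^{h_k}\ge d^kv^k$ values, so each interaction can be given its own $v^k$ values. Apply Lemma 7 to each interaction on its own values, with zero fields everywhere else. Adding the resulting identities solves (7).

**Part (i).** The hypothesis forces $N\ge4$. Use the Fibonacci capacities for $D_1,\dots,D_{N-1}$ and capacity $d$ for $D_N$. If $D_N$ is nonempty, then $|Z_N|\ge F_{N-1}\ge h_k$, and the preceding step applies. The induction of Appendix B.2 handles all lower blocks.

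**Part (ii).** Use equal weights, $2h_k$ blocks of capacity one, and then one block of capacity $d$. If this last block is nonempty, it sees at least $h_k$ lower coordinates. The weights in Lemma 7 are at least $\kappa^{h_k}/M$ and have sum at most one. For $\Delta(p)\le2^{-k}$, the fields of the block thus have norm at most
$$\eta=(Md)^{c'}\Delta(p)^{1/k},$$
where $c'$ depends only on $k$ and $\kappa$. Lemma 8 applies when $\eta\le1/(16Md^2)$, and gives the stated radius and calibration loss.

Finally, each coordinate has one of at most $T^M$ vectors of reveal times. If $d>(k-1)T^M$, some $k$ coordinates have the same vector. They form a set $A$ with $m_A=k$, and Theorem 3(i) rules out an exponent larger than $2/k$. ∎
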